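# TRADING POSITIVE SEEDS FOR NEGATIVE SPREAD IN INFLUENCE BLOCKING WITH MAJORITY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *influence blocking maximization*, positive seeds are placed in a network to limit a negative cascade. We ask how much a given budget can guarantee under strict majority thresholds. Suppose that $m$ edges leave the negative seeds of a simple undirected graph. For every $K>0$, we find in polynomial time positive seeds of total degree at most $K$ such that the nodes won by the negative cascade have total degree at most $32m^2/K$. The optimal constant is asymptotically 2 when $m/K$ is large and the non-seed degrees are much larger than $(m/K)\ln(m/K)$. In $d$-regular graphs with $s$ negative and $k$ positive seeds, the worst-case spread is $\Theta(\min\{ds,s^2/k\})$ for $4\le d\le s$ and $1\le k\le s/16$. Regular digraphs have a sharp threshold instead, which tends to $k/s=4/3$ as the degree grows. Above it the spread can be held to $3s$ nodes, and below it the spread can be unbounded.

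Keywords: Influence Blocking Maximization. Majority Thresholds. Extremal Bounds.

## 1 INTRODUCTION

A campaign against misinformation usually has to fix its budget before knowing much about the network. A natural rule is to recruit a number of positive seeds proportional to the number of negative ones. Boneti (2024) follows this rule in experiments on the *Simplified Competitive Linear Threshold* (SCLT) model, where a node adopts an opinion once a strict majority of its in-neighbors holds it. There, the budget is half the number of negative seeds.

We ask what such a rule guarantees on every network. Consider a $d$-regular graph with $s$ negative seeds. About $2s$ positive seeds suffice to occupy all nodes that would turn negative in the first step. With no positive seeds, the cascade can reach on the order of $ds$ nodes. Between these extremes, it is not clear that $s/2$ positive seeds, or $s/100$, can hold the spread to a multiple of $s$ that does not depend on $d$. We show that they can when influence is mutual, and that they cannot when it is directed.

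### 1.1 CONTRIBUTIONS

The *volume* of a set of nodes is the sum of their in-degrees, and $m$ is the number of edges leaving the negative seeds. All graphs are simple and unweighted.

1. In every undirected graph, positive seeds of volume at most $K$ can hold the volume of the negative spread to $32m^2/K$. A deterministic polynomial-time algorithm finds them (Theorem 5).
2. In undirected regular graphs, $k\ge1$ positive seeds therefore hold the spread to $32s^2/k$ nodes. The worst case for degree $d$ is $\Theta(\min\{ds,s^2/k\})$ when $4\le d\le s$ and $1\le k\le s/16$ (Theorem 7).
3. When $m/K$ is large and the non-seed degrees are much larger than $(m/K)\ln(m/K)$, the constant 32 can be replaced by $2+o(1)$, and this is optimal (Theorem 8).
4. In regular digraphs of large degree, $(4/3+o(1))s$ positive seeds hold the spread to $3s$ nodes. For any fixed ratio below $4/3$, the spread can be arbitrarily large while $s$ and the degree stay fixed (Theorem 9).

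#### 1.1.1 Organization

Section 2 discusses earlier work. Section 3 describes the model and our tools, and Section 4 states the problem. Section 5 gives the algorithm for undirected graphs, and Section 6 shows that its guarantee is tight. Section 7 treats directed graphs, and Section 8 concludes.

## 2 RELATED WORKS

He et al. (2012) introduced influence blocking maximization under competitive linear thresholds. Boneti et al. (2023) and Boneti (2024) study its SCLT version through integer programming. For deterministic thresholds, blocking has mostly been treated as a computational problem. Kuhlman et al. (2010) prove inapproximability results for node removal, and Cordasco et al. (2021) study its parameterized complexity. Mehta and Reichman (2022) give algorithms for sparse random graphs, where small seed sets have bounded spread even without blocking. Ehard and Rautenbach (2018) immunize nodes of a tree so as to increase the size of the smallest set that activates it entirely.

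The closest general bound comes from a classical observation: a majority cascade in an undirected graph never increases its edge boundary. Arguments of this kind appear in Goles and Olivos (1980), Morris (2000), Ackerman et al. (2010) and Feige and Kogan (2019, Lemma 2.1). For strict majorities they bound the spread by $m$ nodes, or $ds$ in a regular graph, and they make no use of a blocking budget. We know of no earlier worst-case trade-off between budget and spread, and of no earlier appearance of the ratio $4/3$ in this setting.

Our proofs build on that observation. They also use the methods of conditional expectations and of alterations (Alon and Spencer, 2016). Trading the boundary of a set against its size is familiar from unbalanced graph cuts (Hayrapetyan et al., 2005).

## 3 DIFFUSION MODEL

Let $G=(V,E)$ be a finite digraph without loops or parallel arcs. An undirected graph is regarded as having both arcs for each edge. We write $d_v$ for the in-degree of $v$ and $d_X(v)$ for its number of in-neighbors in $X$. Let $\operatorname{vol}(X)=\sum_{v\in X}d_v$, and let $\operatorname{cut}(X)$ be the number of arcs from $X$ to $V\setminus X$. A digraph is *balanced* if every node has equal in-degree and out-degree, and *$d$-regular* if all these degrees equal $d$.

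### 3.1 THE SCLT MODEL

The process starts from disjoint sets $S^-$ and $S^+$ of negative and positive seeds. At each step, an inactive node $v$ becomes negative if more than $\lfloor d_v/2\rfloor$ of its in-neighbors are negative, and positive if more than $\lfloor d_v/2\rfloor$ are positive. Active nodes keep their sign. The process stops when nothing changes, so some nodes may remain inactive.

The *spread* $N(S^+)$ is the set of nodes outside $S^-$ that end negative. Throughout, $s=|S^-|$ and $m=\operatorname{cut}(S^-)$. Since two strict majorities cannot coexist, positive seeds affect the spread only by occupying their own nodes.

**Lemma 1.** *(a) If $v\notin S^+$ and more than $d_v/2$ in-neighbors of $v$ end negative, then $v$ ends negative.*

*(b) If $R\supseteq S^-$ and $d_R(v)\le d_v/2$ for all $v\notin R\cup S^+$, then $N(S^+)\subseteq R\setminus S^-$.*

*Proof.* In (a), node $v$ never has a positive majority, and it cannot be inactive when the process stops. In (b), a first node outside $R$ to turn negative would lie outside $S^+$ and have more than half of its in-neighbors in $R$. □

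### 3.2 TOOLS

Let $H(A)=\{v\notin A: d_A(v)>d_v/2\}$. Counting arcs gives

$$\operatorname{vol}(H(A))\le 2\operatorname{cut}(A). \tag{3.1}$$

In an undirected graph, every $v\notin A$ satisfies

$$\operatorname{cut}(A)-\operatorname{cut}(A\cup\{v\})=2d_A(v)-d_v. \tag{3.2}$$

Each negative activation thus lowers the cut of the negative set by at least 1, so $|N(S^+)|\le m$ in undirected graphs.

We use the Chernoff and Hoeffding inequalities (Janson et al., 2000; Hoeffding, 1963). If $Z$ is a sum of at most $n$ independent indicators with mean $\mu>0$, and $\lambda\ge0$, then

$$\Pr(Z\le\mu-\lambda)\le e^{-\lambda^2/(2\mu)},\qquad \Pr(Z\ge\mu+\lambda)\le e^{-2\lambda^2/n}. \tag{3.3}$$

Our constructions use two standard facts.

**Lemma 2.** *Every undirected graph of maximum degree at most $d$ is contained in a $d$-regular undirected graph. Every digraph whose in-degrees and out-degrees are at most $d$ is contained in a $d$-regular digraph.*

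*Proof.* In the undirected case, take two copies, join each node of degree less than $d$ to its twin, and repeat.

In the directed case, the missing out-degrees and the missing in-degrees have the same sum $p$. List pairs $(u_j,w_j)$, $1\le j\le p$, in which each node occurs as $u_j$ once per missing out-arc and as $w_j$ once per missing in-arc. Take $p+1$ copies indexed modulo $p+1$. For all $i$ and $j$, add an arc from $u_j$ in copy $i$ to $w_j$ in copy $i+j$. □

**Lemma 3.** *Suppose that each node in a list requests at most $p$ arcs from a set of $p$ seeds, and that there are at most $pd$ requests in total. Then the requests can be met without parallel arcs, using each seed at most $d$ times.*

*Proof.* Serve the nodes one after another, going through the seeds cyclically. □

## 4 PROBLEM DEFINITION

No useful guarantee can depend only on the number of seeds in an arbitrary graph, since a single negative seed wins all unblocked leaves of a star. We therefore measure sets by volume.

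> **Problem** (Volume Blocking in the SCLT model)**.**
> **Input:** a graph $G$, a negative seed set $S^-$, and a budget $K>0$.
> **Output:** a set $S^+\subseteq V\setminus S^-$ with $\operatorname{vol}(S^+)\le K$ that minimizes $\operatorname{vol}(N(S^+))$.

We call $S^+$ *feasible* if it respects the budget, and we study the worst-case optimum as a function of $m$ and $K$. On $d$-regular graphs with $K=dk$, this is the problem of Boneti (2024). Allowing fewer than $k$ seeds makes no difference, because adding positive seeds never enlarges the spread, by Lemma 1.

## 5 BLOCKING ALGORITHM FOR UNDIRECTED GRAPHS

The algorithm simulates the cascade and blocks some of the nodes it reaches. If it blocks too many, it concedes all nodes reached so far, including the blocked ones, and starts again from the larger set.

Conceding makes progress for the following reason. A node that obtained a negative majority despite having $b$ blocked neighbors lowers the cut by at least $1+2b$ when everything is conceded. If the blocked nodes are spread evenly among the neighborhoods, the cut falls in proportion to the conceded volume. It can fall by at most $m$ in total.

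Fix $0<\delta<1$. A *phase* takes a set $A\supseteq S^-$ and builds a set $T$ of reached nodes and a set $B\subseteq T$ of blocked nodes. It keeps counters $M_u$ that measure how evenly the blocked nodes are spread, and it uses the potential

$$\Phi=\sum_{u\notin A}M_u^2+\frac14\operatorname{vol}(B).$$

> **Phase from $A$.** Start with $T=B=\emptyset$ and all $M_u=0$. While some $v\notin A\cup T$ has more than $d_v/2$ neighbors in $A\cup(T\setminus B)$:
>
> 1. Let $F_v$ be the set of neighbors of $v$ outside $A\cup T$, and add $v$ to $T$.
> 2. Choose $\xi\in\{0,1\}$. Add $v$ to $B$ if $\xi=1$, and in either case add $\xi-\delta$ to $M_u$ for all $u\in F_v$. The value of $\xi$ is the one that gives the smaller $\Phi$, with ties broken arbitrarily.

The analysis rests on one inequality.

**Lemma 4.** *At the end of a phase, let $c=\operatorname{cut}(A)$ and $g=c-\operatorname{cut}(A\cup T)$. Then $0\le g\le c$ and*

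$$\frac{\delta}{4}(1+2\delta)\operatorname{vol}(T)+\frac14\operatorname{vol}(B)\le g+2\delta c. \tag{5.1}$$

*Proof.* Consider the step in which $v$ enters $T$, and note that $|F_v|<d_v/2$. If $\xi$ were random with mean $\delta$, the expected increase of $\Phi$ would be $\delta(1-\delta)|F_v|+\delta d_v/4$. The actual choice does at least as well. Hence, at the end,

$$\Phi\le\left(\frac{3\delta}{4}-\frac{\delta^2}{2}\right)\operatorname{vol}(T). \tag{5.2}$$

For $v\in T$, let $p_v$ be the number of neighbors that entered $T$ before $v$, and let $b_v$ be the number of these that belong to $B$. The counter of $v$ stops changing when $v$ enters $T$, so its final value is $M_v=b_v-\delta p_v$. By the entry condition and integrality,

$$2\bigl(d_A(v)+p_v-b_v\bigr)\ge d_v+1 .$$

Add the nodes of $T$ to $A$ in their order of entry. By (3.2), node $v$ lowers the cut by

$$2\bigl(d_A(v)+p_v\bigr)-d_v\ \ge\ 1+2b_v\ =\ 1+2M_v+2\delta p_v\ \ge\ 2\delta p_v-M_v^2 .$$

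The first inequality shows that $g\ge0$, and clearly $g\le c$. Let $e(T)=\sum_{v\in T}p_v$ be the number of edges inside $T$. Summing over $T$ gives

$$g\ \ge\ 2\delta\, e(T)-\Phi+\frac14\operatorname{vol}(B). \tag{5.3}$$

An edge with exactly one end in $T$ leaves either $A$ or $A\cup T$. Both cuts have size at most $c$, so $2e(T)\ge\operatorname{vol}(T)-2c$. Substituting this and (5.2) into (5.3) yields (5.1). □

**Theorem 5.** *For every undirected graph, negative seed set and budget $K>0$, there is a feasible $S^+$ with*

$$\operatorname{vol}(N(S^+))\le \frac{32m^2}{K}.$$

*Such a set can be found in deterministic polynomial time.*

*Proof.* If $K\ge2m$, take $S^+=H(S^-)$. It is feasible by (3.1), and the spread is empty.

Otherwise, set $\delta=K/(8m)$ and $A=S^-$, and run a phase. If $\operatorname{vol}(B)\le K$, output $S^+=B$. If not, replace $A$ by $A\cup T$ and run a new phase. Each repetition enlarges $A$, so there are at most $|V|+1$ phases, each taking polynomial time. By Lemma 4, $c\le m$ in every phase.

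In a phase other than the last, $\operatorname{vol}(B)/4>K/4=2\delta m\ge2\delta c$. Then (5.1) gives $\operatorname{vol}(T)\le4g/\delta$. The values of $g$ telescope, so at the start of the last phase

$$\operatorname{vol}(A\setminus S^-)\le \frac{4(m-c)}{\delta}.$$

In the last phase, the right side of (5.1) is at most $(1+2\delta)c$, so $\operatorname{vol}(T)\le4c/\delta$. When that phase ends, $R=A\cup(T\setminus B)$ satisfies the hypothesis of Lemma 1(b). Therefore

$$\operatorname{vol}(N(S^+))\le\frac{4(m-c)}{\delta}+\frac{4c}{\delta}=\frac{32m^2}{K}. \qquad\square$$

**Corollary 6.** *Suppose that $G$ is undirected and every node outside $S^-$ has degree at least $d\ge1$. For every $k\ge1$, at most $k$ positive seeds can hold the spread to $32(m/d)^2/k$ nodes. If $G$ is $d$-regular, this is at most $32s^2/k$.*

*Proof.* Apply Theorem 5 with $K=dk$. In the regular case, $m\le ds$. □

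For example, with $k=s/2$ the spread in an undirected regular graph can always be held to $64s$ nodes, whatever the degree and the size of the graph.

Unit edge weights are essential. Consider a path $v_0v_1\dots v_m$ with $S^-=\{v_0\}$, where the edge $v_{i-1}v_i$ has weight $m-i+1$, and measure degrees and majorities by weight. The nodes $v_1,\dots,v_{\lfloor m/2\rfloor}$ have degree greater than $m$. With budget $K=m$, none of them can be selected and all of them turn negative. The spread then has volume at least $m\lfloor m/2\rfloor$, whereas $m^2/K=m$.

## 6 TIGHTNESS OF THE BOUND

We first determine the order of the worst case for each degree, and then the optimal constant for large degrees.

### 6.1 REGULAR GRAPHS

Let $f(d,s,k)$ be the largest value of $\min_{|S^+|\le k}|N(S^+)|$ over all undirected $d$-regular graphs and all negative seed sets of size $s$.

**Theorem 7.** *If $4\le d\le s$ and $1\le k\le s/16$, then*

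$$\frac1{160}\min\left\{ds,\frac{s^2}{k}\right\}\le f(d,s,k)\le32\min\left\{ds,\frac{s^2}{k}\right\}.$$

*Proof.* The upper bound follows from Corollary 6 and $|N(S^+)|\le m\le ds$. For the lower bound, set

$$q=\left\lfloor \frac sd\right\rfloor,\quad h=\left\lfloor\frac{2k}{q}\right\rfloor,\quad t=\left\lfloor \frac d2\right\rfloor+1,\quad r=d-t-h,\quad n=\left\lceil\frac{d^2}{4(h+1)}\right\rceil .$$

Then $q\ge s/(2d)$ and $h\le4kd/s\le d/4$. It follows that $0\le r\le(d-1)/2$ and $n\ge d/2\ge2h$.

A *chain* consists of nodes $v_1,\dots,v_n$ and $d$ negative seeds of its own. Join $v_i$ and $v_j$ when $0<|i-j|\le r$, and join $v_i$ to $t+h-\min\{i-1,r\}$ seeds. Since $t+h-r\le2h+2$, the number of edges to seeds is at most

$$n(2h+2)+\frac{r(r+1)}2\le\frac{d^2}{2}+\frac d2+2+\frac{d^2}{8}\le d^2 .$$

By Lemma 3, these edges can be placed so that every seed has degree at most $d$. Each $v_i$ has exactly $t+h$ neighbors among the seeds and the earlier nodes, and at most $r$ later neighbors, so its degree is also at most $d$.

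Take $q$ disjoint chains and $s-qd$ further negative seeds. Complete the graph to a $d$-regular one by Lemma 2, with no new seeds.

Suppose that a chain contains at most $h$ positive seeds. By induction on $i$ and Lemma 1(a), every $v_i\notin S^+$ has at least $t$ negative neighbors and ends negative. The chain thus contributes at least $n-h\ge n/2$ nodes to the spread. Since $h+1>2k/q$, at least half of the chains are of this kind. Hence

$$|N(S^+)|\ge\frac{qn}{4}\ge\frac{ds}{32(1+4kd/s)}\ge\frac1{160}\min\left\{ds,\frac{s^2}{k}\right\}. \qquad\square$$

### 6.2 THE OPTIMAL CONSTANT

For $C\ge3$, call an instance *$C$-admissible* if $G$ is undirected, $m/K\ge C$, and every node outside $S^-$ has degree at least $C(m/K)\ln(m/K)$.

**Theorem 8.** *Let $\eta>0$.*

*(a) There is a $C$ such that every $C$-admissible instance has a feasible $S^+$ with $\operatorname{vol}(N(S^+))\le(2+\eta)m^2/K$.*

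*(b) For every $C\ge3$, there is a $C$-admissible instance in which every feasible $S^+$ has $\operatorname{vol}(N(S^+))\ge(2-\eta)m^2/K$.*

*Proof of (a).* We choose a set $A$ by minimizing a potential, and then block nodes just inside its boundary. Fix $0<\varepsilon\le1/8$ such that

$$\frac{2(1+\varepsilon)^2}{(1-2\varepsilon)(1-4\varepsilon)}\le2+\eta,$$

and put $C=256/\varepsilon^3$ and $L=(1-2\varepsilon)K$.

For $A\supseteq S^-$, write $A'=A\setminus S^-$, and let $o_u=1-d_A(u)/d_u$ be the fraction of neighbors of $u$ outside $A$. Choose $A$ to minimize

$$\Psi(A)=\bigl(\operatorname{cut}(A)+\varepsilon m\bigr)^2+2L\sum_{u\in A'}d_u\left(\frac14-\varepsilon-o_u^2\right).$$

Let $D=\operatorname{cut}(A)+\varepsilon m$ and $\delta=L/D$. Then $\delta\le1/(\varepsilon C)\le\varepsilon/20$, and in particular $D\ge4L$.

*The volume of $A'$.* We have $\sum_{u\in A'}d_uo_u^2\le\sum_{u\in A'}d_uo_u\le D$ and $2LD\le D^2/2$. So $\Psi(A)\le\Psi(S^-)$ gives

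$$\frac{D^2}{2}+\frac{(1-4\varepsilon)L}{2}\operatorname{vol}(A')\le(1+\varepsilon)^2m^2 .$$

Consequently,

$$\operatorname{vol}(A')\le(2+\eta)\frac{m^2}{K},\qquad D\le2m,\qquad \delta\ge\frac{K}{4m}. \tag{6.1}$$

*The boundary of $A$.* Fix $v\in H(A)$ and put

$$\sigma=2d_A(v)-d_v>0,\qquad \mu=\delta\sum_{u\in A',\ uv\in E}o_u .$$

Adding $v$ to $A$ affects $\Psi$ in three ways:

- The first term changes by $-2D\sigma+\sigma^2$.
- For each neighbor $u\in A'$, the value $o_u$ falls by $1/d_u$, so the summand of $u$ grows by at most $2o_u$.
- Since $o_v=1/2-\sigma/(2d_v)$, the new summand of $v$ is at most $\sigma/2-\varepsilon d_v$.

The total change is nonnegative by minimality. Dividing it by $2D$ gives

$$2\mu\ge\sigma\left(1-\frac{\sigma}{2D}-\frac\delta2\right)+\varepsilon\delta d_v. \tag{6.2}$$

Now $\sigma\le d_A(v)\le D$ and $\mu\le\delta\, d_A(v)\le\delta D$. Thus (6.2) implies $2\delta D\ge\sigma/4$, that is, $\sigma\le8\delta D$. Substituting this back into (6.2) gives $2\mu\ge(1-5\delta)\sigma+\varepsilon\delta d_v$. Using $\delta\le\varepsilon/20$, (6.1) and the degree assumption, we obtain

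$$\frac\sigma2\le\left(1+\frac\varepsilon2\right)\mu,\qquad \mu\ge\frac{\varepsilon\delta d_v}{2}\ge\frac{32}{\varepsilon^2}\ln\frac mK. \tag{6.3}$$

*The positive seeds.* Put each $u\in A'$ in a set $B$ independently with probability $(1+\varepsilon)\delta o_u\le1$. Then $\mathbb E[\operatorname{vol}(B)]\le(1+\varepsilon)\delta D=(1+\varepsilon)L$.

Let $X$ be the set of nodes outside $A$ with more than half of their neighbors in $A\setminus B$. Then $X\subseteq H(A)$, and a node $v\in H(A)$ lies in $X$ exactly when $d_B(v)<\sigma/2$. The mean of $d_B(v)$ is $(1+\varepsilon)\mu$. By (3.3) and (6.3),

$$\Pr(v\in X)\le e^{-\varepsilon^2\mu/16}\le(K/m)^2 .$$

By (3.1) and (6.1), $\operatorname{vol}(H(A))\le4m$, so $\mathbb E[\operatorname{vol}(X)]\le4K^2/m\le\varepsilon K$. The expected volume of $S^+=B\cup X$ is therefore at most $(1+\varepsilon)L+\varepsilon K\le K$, and some outcome is feasible. Lemma 1(b) with $R=A\setminus B$ gives $N(S^+)\subseteq A'$, and (6.1) completes the proof. □

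*Proof of (b).* Fix $0<\varepsilon<1$ and a positive integer $w$ with $2(1-\varepsilon)w/(w+1)>2-\eta$. We will take an integer $J$ large, and then an integer $a$ large in terms of $J$.

The graph has layers $V_1,\dots,V_{J+w}$ of sizes $n_j=\lceil a\sqrt j\rceil$. Nodes in $V_i$ and $V_j$ are adjacent exactly when $0<|i-j|\le w$. Let

$$S^-=V_{J+1}\cup\dots\cup V_{J+w},\qquad K=\tfrac12(1-\varepsilon)a^2w^2(w+1).$$

For $j\le J$, a node of $V_j$ has $U_j=\sum_{i=1}^w n_{j+i}$ neighbors in higher layers and $W_j=\sum_{i=1}^w n_{j-i}$ in lower layers, where $n_i=0$ for $i\le0$. Its degree $U_j+W_j$ is nondecreasing in $j$. For $j>w$,

$$\lim_{a\to\infty}\frac{U_j^2-W_j^2}{a^2}=\sum_{i=1}^w\left(\sqrt{j+i}+\sqrt{j-i}\right)\cdot\sum_{i=1}^w\left(\sqrt{j+i}-\sqrt{j-i}\right).$$

The right side tends to $w^2(w+1)$ as $j\to\infty$. Hence there is a $j_0=j_0(w,\varepsilon)$ such that, for every $J$ and all sufficiently large $a$,

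$$U_j^2-W_j^2>2K\qquad(j_0\le j\le J). \tag{6.4}$$

Let $S^+$ be feasible. We show by downward induction on $j$ that every node of $V_j\setminus S^+$ ends negative, for $j_0\le j\le J$. A positive seed in a higher layer has degree at least $U_j+W_j$. By (6.4), the number of such seeds is at most

$$\frac{K}{U_j+W_j}<\frac{U_j-W_j}{2}.$$

All other nodes in higher layers end negative. So each node of $V_j$ has more than $(U_j+W_j)/2$ negative neighbors, and Lemma 1(a) applies.

Letting $a\to\infty$ and then $J\to\infty$, we have

$$\operatorname{vol}(N(S^+))\ge\sum_{j=j_0}^Jn_j(U_j+W_j)-K=(1+o(1))\,wa^2J^2,$$

$$m=(1+o(1))\,\frac{w(w+1)}2\,a^2J .$$

Thus $K\operatorname{vol}(N(S^+))/m^2\ge2(1-\varepsilon)w/(w+1)-o(1)$, uniformly over feasible $S^+$.

Finally, $m/K=(1+o(1))J/((1-\varepsilon)w)$, which exceeds $C$ for large $J$ and stays bounded as $a\to\infty$. All non-seed degrees are at least $a$, so the instance is $C$-admissible. □

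## 7 DIRECTED GRAPHS

Identity (3.2) fails in digraphs, even regular ones, and a cascade can continue indefinitely without losing strength. A small budget ratio then guarantees nothing. We determine the critical ratio for large degrees.

**Theorem 9.** *(a) For every $\eta>0$ there is a $d_0$ with the following property. In every balanced digraph of minimum degree at least $d_0$, and for every $S^-$, some $S^+$ satisfies*

$$\operatorname{vol}(S^+)\le\left(\tfrac43+\eta\right)m,\qquad \operatorname{vol}(N(S^+))\le3m .$$

*In particular, in a $d$-regular digraph with $d\ge d_0$, at most $(4/3+\eta)s$ positive seeds hold the spread to $3s$ nodes.*

*(b) For every $\rho<4/3$ there is a $d_1$ with the following property. For all $d\ge d_1$, $s\ge d^2$ and $n\ge1$, there is a $d$-regular digraph with $s$ negative seeds in which every $S^+$ of size at most $\rho s$ has $|N(S^+)|\ge n$.*

*Proof of (a).* For $v\notin S^-$, let $x_v=d_{S^-}(v)/d_v$, and put $F_\theta=\{v\notin S^-:x_v>\theta\}$. Then

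$$\int_0^1\operatorname{vol}(F_\theta)\,d\theta=\sum_{v\notin S^-}d_vx_v=m. \tag{7.1}$$

For $0<\gamma<1/2$, let $I=\int_0^{1/2-\gamma}(1-\theta)\,d\theta$. As $\gamma\to0$, we have $I\to3/8$. Fix $\gamma$ so small that $I\ge1/3$ and $(1/2+\gamma)/I\le4/3+\eta/2$. By (7.1), there is a $\theta\in[0,1/2-\gamma]$ such that $F=F_\theta$ satisfies

$$\operatorname{vol}(F)\le\frac{(1-\theta)m}{I}\le3m .$$

Put each node of $F$ in a set $B$ independently with probability $p=(1/2+\gamma)/(1-\theta)\le1$. Then $\mathbb E[\operatorname{vol}(B)]\le(4/3+\eta/2)m$. Let $R=S^-\cup(F\setminus B)$, and let $X$ be the set of nodes $v\notin S^-\cup F$ with $d_R(v)>d_v/2$.

A node $v\notin S^-\cup F$ has at least $(1-\theta)d_v$ in-neighbors outside $S^-$. Each of them lies outside $R$ with probability at least $p$. Hence $\mathbb E[d_R(v)]\le(1/2-\gamma)d_v$, and (3.3) gives $\Pr(v\in X)\le e^{-2\gamma^2d_0}$.

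Also $X\subseteq H(S^-\cup F)$. Since $G$ is balanced, $\operatorname{cut}(S^-\cup F)\le m+\operatorname{vol}(F)\le4m$. By (3.1),

$$\mathbb E[\operatorname{vol}(X)]\le8m\,e^{-2\gamma^2d_0}\le\eta m/2$$

when $d_0$ is large enough. So some outcome of $S^+=B\cup X$ has volume at most $(4/3+\eta)m$. Lemma 1(b) gives $N(S^+)\subseteq F$. The statement for regular digraphs follows from $m\le ds$. □

*Proof of (b).* Let $t=\lfloor d/2\rfloor+1$ and $h=d-t$. A *directed chain* has nodes $v_1,\dots,v_{n+d}$ and an arc from $v_i$ to $v_j$ whenever $0<j-i\le d$. For $i\le d$, node $v_i$ also receives $\min\{t,\,d-i+1\}$ arcs from negative seeds.

All in-degrees and out-degrees in a chain are at most $d$. For $i\le h+1$, node $v_i$ has $t$ negative seeds as in-neighbors. For $i>h+1$, it has exactly $d=t+h$ in-neighbors among the seeds and the earlier nodes. The number of arcs that one chain needs from the seeds is

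$$\ell=t(h+1)+\frac{t(t-1)}2=\left(\frac38+o(1)\right)d^2 .$$

Take $q=\lfloor sd/\ell\rfloor$ chains, and supply them all from the same $s$ seeds by Lemma 3. Complete the digraph to a $d$-regular one by Lemma 2, with no new seeds. Since $s\ge d^2$,

$$q(h+1)\ge\left(\frac{d(h+1)}{\ell}-\frac1d\right)s=\left(\frac43-o(1)\right)s,$$

which exceeds $\rho s$ for large $d$.

If $|S^+|\le\rho s$, some chain therefore contains at most $h$ positive seeds. By induction on $i$ and Lemma 1(a), every other node $v_i$ of that chain has at least $t$ negative in-neighbors and ends negative. So $|N(S^+)|\ge n+d-h\ge n$. □

## 8 CONCLUSION

We have determined what a proportional blocking budget guarantees under strict majority thresholds. In every simple undirected graph, a budget of volume $K$ holds the spread to volume $O(m^2/K)$. In undirected regular graphs, every fixed ratio $k/s>0$ thus gives a spread of $O(s)$. In regular digraphs of large degree, such a guarantee holds for ratios above $4/3$ and fails for ratios below it. The ratio $1/2$ used by Boneti (2024) is therefore always enough in the first setting, and gives no bound in the second.

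Two questions about small degrees remain open. Without a degree assumption, we only know that the best constant in Theorem 5 lies between 2 and 32. We also do not know the exact critical ratio for regular digraphs of a fixed degree, or whether it ever exceeds $4/3$.
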